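# A Staircase Uncertainty Principle for Encoders and Generators

Claude

*Autonomous unpublished manuscript*

## A. Potential Solutions and Their Cost

Feng et al. (2021) show that a mutually inverse encoder and generator cannot both be continuous when the latent dimension $d$ differs from the data dimension $n$. They point to weaker smoothness and adaptive latents as ways out. We keep $d<n$ and make two concessions:

- the encoder may be discontinuous, and only almost every data point has to be recovered;
- the latent distribution is whatever the encoder produces.

A space-filling generator then reconstructs the data without loss. Its usual encoder, however, jumps across hypersurfaces, so networks $E$ that approximate it have $\mathbb E|\nabla E|^q\to\infty$ for every $q>1$. *Can a lossless encoder have a finite gradient moment, and what does that cost the generator?*

We answer this question for cubes. Let the encoder lie in the Sobolev space $W^{s,p}$, where $0<s\le1$ and $1\le p<\infty$, and put $k=\lfloor sp\rfloor$. Theorems 1 and 2 show that **if $k<d/2$, the supremum of the possible Hölder exponents of the generator is**

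$$\alpha^*=\frac{d-k}{n-k},\tag{1}$$

**and if $k\ge d/2$, the generator cannot be continuous.**

The trade-off is thus a staircase that breaks off at half the latent dimension. For example, consider the contractive penalty $\mathbb E|\nabla e|^2$ (Rifai et al., 2011). A lossless encoder with finite penalty and a continuous generator exists exactly when $d\ge5$, however large $n$ is, and the critical exponent is $(d-2)/(n-2)$. Theorem 3 gives the version at finite accuracy. Under a bound on the encoder's $q$-th gradient moment, reconstruction error $\epsilon$ costs a generator Lipschitz constant of $\epsilon^{-(n-d)/(d-\lfloor q\rfloor)+o(1)}$.

**Encoding GANs and autoencoders** For $d<n$, Theorem 3 of Feng et al. (2021) bounds the generator's gradient below by a multiple of $\epsilon^{-(n-d)/n}$ at small Wasserstein error $\epsilon$. It does not involve the encoder. Kvalheim & Sontag (2023; 2025) give topological obstructions for pairs of continuous maps. Barański et al. (2023) obtain almost surely injective linear encoders with pointwise Hölder inverses, for data of dimension below $d$. To our knowledge, the joint regularity of the two maps for $d<n$ has not been determined before.

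**Space-filling maps** With no condition on the encoder, the critical exponent is $d/n$ (Shchepin, 2010), and it is attained (Badger & Palmer, 2026; Shchepin, 2026). This is the value of (1) at $k=0$.

**Quantitative embeddings** The closest technical work is Gromov & Guth (2012), on thick embeddings of a finite $k$-complex in $\mathbb R^d$. We borrow their use of large fibers for lower bounds, and their scheme of first spreading and then separating faces. Our Lemma 2 uses the filling argument of Gromov (2010). Restriction of Sobolev maps to skeleta follows White (1988) and Brezis & Nirenberg (1995), and averaged projections onto skeleta come from Federer & Fleming (1960). Kovalev (2026) also lowers dimension by randomly shifted coordinate changes.

The main new work is in Theorem 2. We compose infinitely many injective near-projections with bounded total energy. We then embed the resulting fractal in $\mathbb R^d$ by a Lipschitz map with a nearly Lipschitz inverse. General embedding theorems such as that of Foias & Olson (1996) need $d$ to exceed twice the box dimension, which is too wasteful for (1).

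**Scope** We do not decide whether $\alpha^*$ itself is attained. The obstruction holds for every latent distribution, prescribed or adaptive. The construction can match a uniform prior to any Wasserstein accuracy (Corollary 2), but we do not obtain an exact match.

## B. Preliminaries

Table 1 lists the notation. The letters $c,C$ denote positive constants that may change from line to line.

*Table 1. Notation.*

| Object | Symbol |
|---|---|
| Data space and latent space | $\mathcal X,\ \mathcal Z$ |
| Encoders | $e,\ E$ |
| Generators | $g,\ G$ |
| Euclidean norm (Frobenius norm for matrices) | $\lvert\cdot\rvert$ |
| Ball with center $x$ and radius $r$ | $B(x,r)$ |

**Assumption 1.** *Throughout:*

- *$\mathcal X=[0,1]^n$ and $\mathcal Z=[0,1]^d$, with $1\le d<n$;*
- *$\mathbb P_{\mathcal X}$ and $\mathbb P_{\mathcal Z}$ are the uniform distributions;*
- *$0<s\le1$, $1\le p<\infty$ and $k=\lfloor sp\rfloor$.*

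The space $W^{1,p}$ consists of the $L^p$ maps whose distributional gradient is in $L^p$. For $s<1$, an $L^p$ map $e$ belongs to $W^{s,p}$ if

$$\int_{\mathcal X}\int_{\mathcal X}\frac{|e(x)-e(y)|^p}{|x-y|^{n+sp}}\,dx\,dy<\infty .$$

**Definition 1** (Accurate and Lossless Pairs)**.** *A measurable $e:\mathcal X\to\mathcal Z$ and a continuous $g:\mathcal Z\to\mathbb R^n$ form an **$\epsilon$-accurate pair** if $|g(e(x))-x|\le\epsilon$ for almost every $x$. The pair is **lossless** if this holds with $\epsilon=0$.*

**Remark 1.** *When the latent dimension exceeds the data dimension, Theorem 1 applies to the identity $e(g(z))=z$ with the two maps exchanged.*

## C. Proof to Theorems

### C.1. Proof to Theorem 1

**Theorem 1.** *There are $\epsilon_0,C>0$, depending only on $n$, with the following property. If $(e,g)$ is $\epsilon$-accurate, $0<\epsilon\le\epsilon_0$ and $e\in W^{s,p}$, then $2k<d$, and there are $z,z'\in\mathcal Z$ with*

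$$|z-z'|\le C\epsilon^{\frac{n-k}{d-k}},\qquad |g(z)-g(z')|\ge\epsilon.\tag{2}$$

*In particular, if the pair is lossless, $g$ is not $\alpha$-Hölder for any $\alpha>(d-k)/(n-k)$.*

*Proof.* Let $K$ be a finite polyhedron of dimension at most $k$ in the interior of $\mathcal X$. Lemma 1 (Section C.6) gives a continuous $F:K\to\mathcal Z$ with

$$|g(F(x))-x|\le2\epsilon\qquad\text{for all }x\in K.\tag{3}$$

We apply this to two polyhedra.

#### C.1.1. Part I

**Proposition 1** (van Kampen–Flores; see Matoušek, 2003)**.** *Every continuous map from the $m$-skeleton of the $(2m+2)$-simplex to $\mathbb R^{2m}$ identifies two points lying in disjoint faces.*

Suppose that $k\ge m:=\lceil d/2\rceil$. Let $K$ be the $m$-skeleton of the $(d+2)$-simplex. It is a subcomplex of a $(d+1)$-simplex subdivided by coning from its barycenter. Since $n\ge d+1$, we can fix a copy of $K$ in the interior of $\mathcal X$. Its disjoint faces are at distance at least some $c_0>0$.

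The map $F$ identifies two points in disjoint faces. For even $d$, this is Proposition 1. For odd $d$, the $m$-skeleton of the $(2m+2)$-simplex lies in the cone over $K$ with a new vertex $v$. Apply Proposition 1 to

$$(1-t)x+tv\mapsto((1-t)F(x),\,t)\in\mathbb R^{2m}.$$

One of the two faces misses $v$, so both points have $t=0$, and $F$ identifies them.

Now (3) gives $c_0\le4\epsilon$, which is false for small $\epsilon_0$. Hence $2k<d$.

#### C.1.2. Part II

Put $N=\lfloor1/(10\epsilon)\rfloor$. Divide $[1/4,3/4]^n$ into $N^n$ cubes, and let $K$ be the $k$-skeleton. By Lemma 2 (Section C.7), the first $k$ coordinates of $F$ take one common value at points of $cN^{n-k}$ different $k$-faces.

A ball of radius $1/(2N)$ meets boundedly many faces. After decreasing $c$, we can therefore keep $cN^{n-k}$ of these points at mutual distances at least $1/(2N)\ge5\epsilon$. Their images lie in a unit cube of dimension $d-k$. By the pigeonhole principle, two images $z,z'$ are within $CN^{-(n-k)/(d-k)}$ of each other. By (3), $|g(z)-g(z')|\ge5\epsilon-4\epsilon$.

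This proves (2). For a lossless pair, let $\epsilon\to0$. □

### C.2. Proof to Theorem 2

**Theorem 2.** *If $2k<d$ and $0<\alpha<(d-k)/(n-k)$, there is a lossless pair in which $e\in W^{s,p}$ and $g$ is $\alpha$-Hölder.*

*Proof.* It suffices to find a bounded $e\in W^{s,p}(\mathcal X;\mathbb R^d)$ and a set $\mathcal X'\subset\mathcal X$ of full measure such that

$$|e(x)-e(y)|\ge c|x-y|^{1/\alpha}\qquad(x,y\in\mathcal X').\tag{4}$$

After a similarity, $e$ takes values in $\mathcal Z$. The inverse of $e|_{\mathcal X'}$ then extends, coordinate by coordinate, to an $\alpha$-Hölder map $g$ on $\mathbb R^d$ (McShane, 1934).

#### C.2.1. Reduction and choice of scales

For $s<1$, a bounded map belongs to $W^{s,p}$ if, for some $a>sp$,

$$\int_{\mathcal X\cap(\mathcal X-h)}|e(x+h)-e(x)|^p\,dx\le C|h|^a.\tag{5}$$

If $k=0$, then $s<1$, and the classical digit coding works. Take a large integer $l$, and put $b=l^d$ and $D=2l^n$. Fix a bijection $\pi:\{0,\dots,b-1\}^n\to\{0,2,\dots,D-2\}^d$. Set $e(x)=\sum_iD^{-i}\pi(x^{(i)})$, where $x^{(i)}$ is the vector of $i$-th digits of $x$ in base $b$. If $x$ and $y$ first differ at digit $i$, then

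$$|x-y|\le Cb^{-i},\qquad D^{-i}\le|e(x)-e(y)|\le CD^{-i}.$$

This gives (4) for large $l$, since $\log b/\log D\to d/n$. The set where $x$ and $x+h$ first differ at digit $i$ has measure at most $Cb^i|h|$. Summing over $i$ gives (5) with $a=1$.

From now on $k\ge1$. Fix $q$ with $sp<q<k+1$. We will construct a bounded $e\in W^{1,q}$. Such a map lies in $W^{s,p}$. This is clear for $s=1$, and for $s<1$ we have (5) with $a=\min(p,q)$.

Choose $\beta>(n-k)/(d-k)$ and $\kappa\in(0,1)$ with $\beta(1+\kappa)^3<1/\alpha$. Since $(\beta-1)(d-k)>n-d$, there is $\gamma>0$ with

$$n-d+\gamma n\le(\beta-1-\gamma)(d-k).\tag{6}$$

Let $M_0$ be large and $r_0=\tau_0=1$. For $j\ge1$, put

$$M_j=M_{j-1}^{1+\kappa},\qquad r_j=\frac{r_{j-1}}{M_j},\qquad \tau_j=r_j^\beta,$$

$$\sigma_j=\frac{\tau_{j-1}}{M_j},\qquad \lambda_j=\frac{\tau_j}{\sigma_j}=M_j^{1-\beta},\qquad \eta_j=(\log M_j)^{-2}.$$

Then

$$r_{j+1}=r_j^{1+\kappa}/M_1,\qquad r_j\ge M_j^{-2/\kappa}.\tag{7}$$

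In Sections C.2.2–C.2.4, the constants $C$ do not depend on $j$ or $M_0$. One sufficiently large $M_0$ therefore serves for all $j$.

We will take $e=f\circ\Psi$. The Sobolev map $\Psi$ pushes the data into a Menger-type set in $\mathbb R^n$, and the Lipschitz map $f$ embeds that set in $\mathbb R^d$.

#### C.2.2. Pushing the data towards skeleta

**The model map.** Write $\langle t\rangle=\operatorname{dist}(t,2\mathbb Z)$. For $w\in\mathbb R^n$, let $\rho(w)$ be the $(k+1)$-th smallest of the numbers $\langle w_i\rangle$. This function is 1-Lipschitz.

Fix $0<\lambda\le1/2$. For $0<\rho\le1$, let $\chi_\rho$ be the odd increasing homeomorphism of $\mathbb R$ given by $\chi_\rho(t+2)=\chi_\rho(t)+2$ and

$$\chi_\rho(t)=\lambda t+(1-\lambda)\min(t/\rho,1)\qquad(0\le t\le1).$$

Outside the null set $\{\rho(w)=0\}$, define $\Phi(w)_i=\chi_{\rho(w)}(w_i)$. The map $\Phi$ sends each cell $[-1,1]^n+2v$, $v\in\mathbb Z^n$, into itself. It has three further properties.

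1. At least $n-k$ coordinates satisfy $\langle\Phi(w)_i\rangle\ge1-\lambda$.
2. It is locally Lipschitz, and $|\nabla\Phi(w)|\le C/\rho(w)$.
3. $|\Phi(w)-\Phi(w')|\ge\lambda|w-w'|/(3\sqrt n)$.

The first two follow directly from the formula. For the third, put $y=\Phi(w)$ and $y'=\Phi(w')$. The map preserves the order of the $\langle w_i\rangle$, so $\rho(y)=1-\lambda+\lambda\rho(w)$. Hence $|\rho(w)-\rho(w')|\le|y-y'|/\lambda$. On $[0,1]$ we have

$$\chi_\rho^{-1}(t)=\max\Big(\frac{\rho t}{\lambda\rho+1-\lambda},\ \frac{t-1+\lambda}{\lambda}\Big).$$

This is $\lambda^{-1}$-Lipschitz in $t$ and 2-Lipschitz in $\rho$. Thus $|w_i-w_i'|\le3|y-y'|/\lambda$, as required.

**The iteration.** Let $\omega_j$ be independent and uniform in $[-\sigma_j,\sigma_j]^n$. The $j$-th grid has cells $\omega_j+\sigma_j([-1,1]^n+2v)$. Let $K_j$ be its $k$-skeleton, and let $\Gamma_{j,i}=\omega_{j,i}+\sigma_j(2\mathbb Z+1)$ be its division points on axis $i$.

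Composing rescaled copies of $\Phi$ could multiply the energy by a fixed factor at every step. To prevent this, we make each step favor the directions used by the preceding one. For $j\ge2$, call an interval of the $j$-th grid on axis $i$ *marked* if it comes within $\tau_{j-1}$ of $\Gamma_{j-1,i}$. For $j=1$, no interval is marked.

Let $h_j$ be the odd homeomorphism of $[-1,1]$ that sends $\eta_j$ to $1-\eta_j$ and is affine on $[0,\eta_j]$ and $[\eta_j,1]$. Its slopes lie in $[\eta_j,1/\eta_j]$, and $|h_j(t)|\ge|t|$.

Define $\Phi_j$ by two operations. First apply, in each coordinate, a rescaled copy of $h_j$ on marked intervals and the identity on the others. Then apply $\Phi$, with $\lambda=\lambda_j$, rescaled to the $j$-th grid. Set

$$\Psi_0=\mathrm{id},\qquad \Psi_j=\Phi_j\circ\Psi_{j-1}.$$

By Property 3, wherever these maps are defined,

$$|\Psi_j(x)-\Psi_j(y)|\ge r_j^{\beta-1}\Big(\prod_{i\le j}\frac{\eta_i}{3\sqrt n}\Big)|x-y|.\tag{8}$$

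In particular, preimages of null sets under $\Psi_j$ are null. By induction, all the $\Psi_j$ are defined on one set $\mathcal X'$ of full measure.

The map $\Phi_j$ moves points by at most $2\sqrt n\,\sigma_j$. Hence $\Psi_j$ converges uniformly on $\mathcal X'$ to a map $\Psi$, with $|\Psi-\Psi_j|\le4\sqrt n\,\sigma_{j+1}$. By Property 1, the set $S=\Psi(\mathcal X')$ satisfies

$$S\subset[-1,2]^n,\qquad \operatorname{dist}(y,K_j)\le2\sqrt n\,\tau_j\quad(y\in S,\ j\ge1).\tag{9}$$

As $j\to\infty$, the product in (8) is $\exp(-O(j^2))=r_j^{o(1)}$. On the other hand, $\tau_{j+1}\le\sigma_{j+1}\le r_j^{\beta+\kappa}$. Therefore, for all large $j$ and all $x,y\in\mathcal X'$,

$$|x-y|\ge r_j\quad\Longrightarrow\quad|\Psi(x)-\Psi(y)|\ge\tau_{j+1}.\tag{10}$$

#### C.2.3. Energy estimation

We show that $\Psi\in W^{1,q}$ almost surely.

If $u$ is uniform in $[-1,1]^n$, then $\mathbb P(\rho(u)\le t)\le Ct^{k+1}$. So $1/\rho(u)\in L^{q'}$ for a fixed $q'\in(q,k+1)$. With $\theta=1/q-1/q'$, Hölder's inequality gives, for every event $\Omega$,

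$$\|\mathbf 1_\Omega/\rho(u)\|_{L^q}\le C\,\mathbb P(\Omega)^\theta.\tag{11}$$

Fix $x$ and $\omega_1,\dots,\omega_{j-1}$. Write $\eta=\eta_j$, $\lambda=\lambda_j$, $y=\Psi_{j-1}(x)$ and $V=\nabla\Psi_{j-1}(x)$. The position $u\in[-1,1]^n$ of $y$ in its cell of the $j$-th grid is uniform.

Let $I$ be the set of axes $i$ for which $y_i$ lies in a marked interval. For $i\in I$, put $w_i=h_j(u_i)$ and $W_i=h_j'(u_i)V_i$, where $V_i$ is row $i$ of $V$. For $i\notin I$, put $w_i=u_i$ and $W_i=V_i$. Since $\rho(w)\ge\rho(u)$,

$$\nabla\Psi_j(x)=\nabla\Phi(w)W,\qquad |\nabla\Phi(w)|\le\frac C{\rho(u)},\qquad |W|\le\frac{|V|}{\eta}.\tag{12}$$

To justify (12) as a distributional derivative, assume inductively that $\Psi_{j-1}\in W^{1,q}$. Replace $\rho(w)$ by $\max(\rho(w),t)$ in the definition of $\Phi$. The resulting map is Lipschitz, and the chain rule holds almost everywhere because $\Psi_{j-1}$ pulls null sets back to null sets. The derivative of the composition is bounded by $C|V|/(\eta\rho(u))$, independently of $t$. By (11) and Fubini's theorem, this bound is almost surely in $L^q(\mathcal X)$. Dominated convergence as $t\to0$ proves (12) and $\Psi_j\in W^{1,q}$.

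Put $A_j=(\mathbb E\int_{\mathcal X}|\nabla\Psi_j|^q)^{1/q}$. Define $B_j$ in the same way, keeping at each $x$ only the rows $i$ for which $\operatorname{dist}(\Psi_j(x)_i,\Gamma_{j,i})\le2\tau_j$. We claim that

$$B_j\le C\eta_j^{-2}\lambda_j^\theta A_{j-1}\qquad(j\ge1),\tag{13}$$

$$A_j\le(1+C\eta_j^\theta)A_{j-1}+C\eta_j^{-1}B_{j-1}\qquad(j\ge2).\tag{14}$$

**Proof of (13).** The retained rows are those with $|\Phi(w)_i|\ge1-2\lambda$. Almost surely the numbers $|w_i|$ are distinct.

If $|w_i|\ge\rho(w)$, then $\Phi_i=\lambda w_i\pm(1-\lambda)$ near $w$. So row $i$ of $\nabla\Psi_j$ equals $\lambda W_i$. All such rows together have norm at most $\lambda|V|/\eta$.

If $|w_i|<\rho(w)$ and row $i$ is retained, then $1-2\lambda\le|\Phi(w)_i|\le|w_i|/\rho(w)$. Hence two of the numbers $|w_1|,\dots,|w_n|$ differ by at most $2\lambda$. For each fixed subset in place of $I$, the $w_i$ are independent with densities at most $1/\eta$. A union bound over the $2^n$ subsets shows that this event has probability at most $C\lambda/\eta$. By (11) and (12), these rows contribute at most $C\eta^{-1}(\lambda/\eta)^\theta|V|$ in $L^q(d\omega_j)$.

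Taking the $L^q$ norm over $x$ and the earlier shifts gives (13).

**Proof of (14).** Let $I^+=\{i:\operatorname{dist}(y_i,\Gamma_{j-1,i})\le2\tau_{j-1}\}$. This set does not depend on $\omega_j$. We have $I\subset I^+$ because $2\sigma_j\le\tau_{j-1}$. We also have $\#I\ge n-k$, by Property 1 at step $j-1$.

Split $V=V'+V''$, where $V''$ consists of the rows in $I^+$. Then $W=V'+W''$ with $|W''|\le|V''|/\eta$. By (11), the term $\nabla\Phi(w)W''$ has norm at most $C|V''|/\eta$ in $L^q(d\omega_j)$.

Outside an event of probability $2n\eta$, every coordinate satisfies $\eta<|u_i|<1-\eta$. In that case $|w_i|>1-\eta$ for $i\in I$, while $|w_i|<1-\eta$ for the at most $k$ other indices. It follows that $\rho(w)>1-\eta$, and that near $w$ the function $\rho$ does not depend on the coordinates outside $I$. For $i\notin I$, column $i$ of $\nabla\Phi(w)$ is therefore the $i$-th unit vector multiplied by $\lambda+(1-\lambda)/\rho(w)$. Thus

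$$|\nabla\Phi(w)V'|\le|V|/(1-\eta).$$

By (11), the exceptional event adds at most $C\eta^\theta|V|$ in $L^q(d\omega_j)$. Minkowski's inequality now gives (14).

**Convergence.** Combining (13) and (14),

$$A_j\le\big(1+C\eta_j^\theta+C\eta_j^{-1}\eta_{j-1}^{-2}\lambda_{j-1}^\theta\big)\max(A_{j-1},A_{j-2}).$$

Both error terms are summable, since $\log M_j$ grows geometrically. Also $A_0$ and $A_1$ are finite. Hence $\sup_jA_j<\infty$.

By Fatou's lemma, almost surely a subsequence of $\Psi_j$ is bounded in $W^{1,q}$. Since $q>1$, its limit $\Psi$ lies in $W^{1,q}$. We fix such a choice of shifts.

#### C.2.4. Embedding into the latent space

**Proposition 2** (Local Lemma; Erdős & Lovász, 1975)**.** *Consider finitely many events, each of probability at most $P$. Suppose that each is independent of the family of all the others, apart from at most $D\ge1$ of them. If $4PD\le1$, then with positive probability none occurs.*

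Put $\ell_j=M_j^\gamma\tau_j$. Starting from $f_0=0$, we construct maps $f_j:\mathbb R^n\to\mathbb R^d$ with

$$u,v\in S,\ \ |u-v|\ge5\ell_j\quad\Longrightarrow\quad|f_j(u)-f_j(v)|\ge\tau_j,\tag{15}$$

$$\sup|f_j-f_{j-1}|\le C\eta_j\tau_{j-1},\qquad \operatorname{Lip}(f_j-f_{j-1})\le C/\log M_j.\tag{16}$$

For $j=0$, (15) is vacuous. All perturbations below obey (16) for every outcome of the random choices. Since $\sum_jC/\log M_j\le1$, every map that occurs is 1-Lipschitz.

Fix $j\ge1$, and drop the index from $M_j,\sigma_j,\ell_j,\eta_j$.

**Counting.** By (9), if $\tau_j\le t\le R\le\sigma$, a ball of radius $R$ contains at most $C(R/t)^k$ points of any $t$-separated subset of $S$.

Let $\mathcal N$ be a maximal $\ell$-separated subset of $S$. A ball of radius $R\ge\sigma$ contains at most $C(R/\sigma)^n(\sigma/\ell)^k$ points of $\mathcal N$. We have $\tau_{j-1}=M\sigma$ and $\ell_{j-1}\le M^{1+\gamma}\sigma$, and (6) says that $M^{n-d+\gamma n}\le(\sigma/\ell)^{d-k}$. Consequently, for every $y$,

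$$\begin{aligned}\#(\mathcal N\cap B(y,R))&\le C(R/\ell)^d\qquad(\ell\le R\le\tau_{j-1}),\\ \#(\mathcal N\cap B(y,5\ell_{j-1}))&\le C(\tau_{j-1}/\ell)^d.\end{aligned}\tag{17}$$

**Random fields.** Fix a Lipschitz function $\varphi$ equal to 1 on $[-1/2,1/2]^n$ and to 0 outside $[-1,1]^n$. For $t>0$, let

$$U_t(y)=t\sum_{v\in\mathbb Z^n}\xi_v\,\varphi(2\sqrt n\,y/t-v),$$

where the $\xi_v$ are independent and uniform in $[-1,1]^d$. Then $|U_t|\le Ct$ and $\operatorname{Lip}(U_t)\le C$. The field also has the following property.

> $(*)$ For each point $a$, some coefficient $\xi_v$ enters $U_t(a)$ with weight $t$ and enters no $U_t(b)$ with $|a-b|\ge t$.

**Spreading.** Put $f'=f_{j-1}+\eta\sum_tU_t$. Here the fields are independent, and $t$ runs over the numbers $\ell,2\ell,4\ell,\dots$ not exceeding $\tau_{j-1}$. There are at most $C\log M$ terms, so this perturbation obeys (16).

Say that distinct $a,b\in\mathcal N$ *collide* if $|f'(a)-f'(b)|\le5\ell$. In that case

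$$|f_{j-1}(a)-f_{j-1}(b)|\le5\ell+C\eta\tau_{j-1}<\tau_{j-1},$$

and so $|a-b|<5\ell_{j-1}$ by (15) at step $j-1$.

We count collisions by a moment argument of the kind used for locally nondeterministic processes (Berman, 1973). Fix an integer $m\ge8n\beta/(\kappa\gamma)$. For distinct $a_0,\dots,a_m\in\mathcal N$, put

$$R_i=\min\big(\tau_{j-1},\ \min_{l<i}|a_i-a_l|\big).$$

Apply $(*)$ at $a_i$, at the scale $t\in(R_i/2,R_i]$. The resulting coefficient does not affect $f'(a_0),\dots,f'(a_{i-1})$. Given all other coefficients, $a_i$ collides with $a_0$ with probability at most $(C\ell/(\eta R_i))^d$. By induction,

$$\mathbb P(a_1,\dots,a_m\text{ all collide with }a_0)\le\prod_{i=1}^m\Big(\frac{C\ell}{\eta R_i}\Big)^d.$$

For fixed $a_0,\dots,a_{i-1}$, the sum of $(\ell/R_i)^d$ over the remaining $a_i\in\mathcal N\cap B(a_0,5\ell_{j-1})$ is at most $C\log M$. Indeed, by (17), each dyadic annulus of radius at most $\tau_{j-1}$ around an earlier point contributes at most $C$. The points with $R_i=\tau_{j-1}$ also contribute at most $C$ in total.

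By (7), $\#\mathcal N\le C\tau_j^{-n}\le CM^{\gamma m/4}$. The expected number of tuples in which $a_1,\dots,a_m$ all collide with $a_0$ is thus at most

$$\big(CM^{\gamma/4}\eta^{-d}\log M\big)^m.$$

Fix an outcome with at most this many tuples. A point colliding with $\mu\ge m$ others produces at least $(\mu-m)^m$ tuples. Since $M$ is large, every point of $\mathcal N$ collides with at most $M^{\gamma/2}$ others.

**Separating.** Put $f_j=f'+\eta U_\ell$, using a new independent field. For each colliding pair $a,b$ with $|a-b|\ge3\ell$, consider the bad event

$$|f_j(u)-f_j(v)|<\tau_j\quad\text{for some }u\in S\cap B(a,\ell),\ v\in S\cap B(b,\ell).$$

Each of these two sets contains a $\tau_j$-net with at most $CM^{\gamma k}$ points. If the bad event occurs, some pair of net points has images within $3\tau_j$. The two sets are at distance at least $\ell$, so $(*)$ bounds the probability of this, for a given pair, by $(C\eta^{-1}M^{-\gamma})^d$. Since $2k<d$, the bad event has probability at most

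$$C\eta^{-d}M^{-\gamma(d-2k)}\le C\eta^{-d}M^{-\gamma}.$$

The event depends only on coefficients whose bumps meet $B(a,\ell)\cup B(b,\ell)$. It can share a coefficient with the event for $a',b'$ only if one of $a',b'$ is within $3\ell$ of $a$ or $b$. There are at most $CM^{\gamma/2}$ such colliding pairs. Proposition 2 therefore gives an outcome in which no bad event occurs.

To check (15), let $u,v\in S$ satisfy $|u-v|\ge5\ell$. Choose $a,b\in\mathcal N$ at distance less than $\ell$ from $u,v$, so that $|a-b|\ge3\ell$. If $a$ and $b$ collide, (15) holds because their bad event fails. Otherwise,

$$|f_j(u)-f_j(v)|\ge5\ell-2\ell-C\eta\ell\ge\tau_j.$$

This completes the induction.

#### C.2.5. Passing to the limit

By (16), the maps $f_j$ converge to a 1-Lipschitz map $f$ with $|f-f_j|\le\tau_j/4$. Since $5\ell_j\le\tau_{j-1}$, (15) gives

$$u,v\in S,\ \ |u-v|\ge\tau_{j-1}\quad\Longrightarrow\quad|f(u)-f(v)|\ge\tau_j/2.$$

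The map $e=f\circ\Psi$ is bounded and belongs to $W^{1,q}$. By (10), for large $j$ and $x,y\in\mathcal X'$, the inequality $|x-y|\ge r_j$ implies $|e(x)-e(y)|\ge\tau_{j+2}/2$. If also $|x-y|<r_{j-1}$, then (7) yields

$$|e(x)-e(y)|\ge c\,r_{j-1}^{\beta(1+\kappa)^3}\ge c|x-y|^{1/\alpha}.$$

Pairs at larger distances are covered by one fixed large $j$. This proves (4). □

### C.3. Proof to Theorem 3

**Theorem 3.** *Let $1\le q<\infty$, $k=\lfloor q\rfloor$ and $0<\epsilon\le\epsilon_0$. Let $L_q(\epsilon)$ be the infimum of $\operatorname{Lip}(G)$ over all $\epsilon$-accurate pairs $(e,G)$ with $e\in W^{1,q}$ and $\|\nabla e\|_{L^q}\le1$. If $2k\ge d$, there are no such pairs. If $2k<d$, then for every $t>0$,*

$$c\,\epsilon^{-\frac{n-d}{d-k}}\ \le\ L_q(\epsilon)\ \le\ C_t\,\epsilon^{-\frac{n-d}{d-k}-t}.\tag{18}$$

*The constant $c$ depends only on $n$. The nonexistence statement and the lower bound hold for every $e\in W^{1,q}$, whatever its norm. For each $t$, one encoder gives the upper bound for all $\epsilon$.*

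*Proof.* Nonexistence is part of Theorem 1. The lower bound follows by dividing the two inequalities in (2).

For the upper bound, take a lossless pair $(e,g)$ from Theorem 2, with $g$ Hölder on all of $\mathbb R^d$ and $1/\alpha=(n-k)/(d-k)+t$. Multiply $e$ by a small constant so that $\|\nabla e\|_{L^q}\le1$, and rescale $g$ accordingly.

Let $G$ be the mollification of $g$ at radius $r$. Then $|G-g|\le Cr^\alpha$ and $\operatorname{Lip}(G)\le Cr^{\alpha-1}$. Taking $r=(\epsilon/C)^{1/\alpha}$ gives an $\epsilon$-accurate pair with $\operatorname{Lip}(G)\le C_t\epsilon^{1-1/\alpha}$. □

### C.4. Proof to Corollary 1

For networks, Theorem 3 shows that the gradient of the dimension-*reducing* map can be forced to explode, even in mean.

**Corollary 1.** *Let $1<q<\infty$, $k=\lfloor q\rfloor$ and $0<\epsilon\le\epsilon_0$. Let $E_i:\mathcal X\to\mathcal Z$ and $G_i:\mathcal Z\to\mathbb R^n$ be Lipschitz maps with $\operatorname{Lip}(G_i)\le L$ and*

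$$\mathbb P_{\mathcal X}\big(|G_i(E_i(x))-x|>\epsilon\big)\to0.$$

*If $2k\ge d$, or if $2k<d$ and $L$ is below the lower bound in (18), then $\mathbb E|\nabla E_i|^q\to\infty$.*

*Proof.* Otherwise a subsequence of $E_i$ is bounded in $W^{1,q}$. By weak compactness and Rellich's theorem, a further subsequence converges almost everywhere to some $e\in W^{1,q}$.

For large $i$, the map $G_i$ takes a value within $\epsilon$ of $\mathcal X$. By the Arzelà–Ascoli theorem, we may assume that $G_i$ converges uniformly to an $L$-Lipschitz map $G$. The pair $(e,G)$ is $\epsilon$-accurate, contradicting Theorem 3. □

### C.5. Proof to Corollary 2

**Corollary 2.** *Let $d\ge2$. In Theorem 2, the pair can be chosen so that the law of $(x,e(x))$, $x\sim\mathbb P_{\mathcal X}$, and the law of $(g(z),z)$, $z\sim\mathbb P_{\mathcal Z}$, are arbitrarily close in the 1-Wasserstein distance.*

*Proof.* Rescale so that $e$ takes values in $[1/4,3/4]^d$, and compose $g$ with the nearest-point projection onto $\mathcal X$. The law $\nu$ of $e(x)$ has no atoms.

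Fix $t>0$ and an integer $N$. Take a fine grid with $\nu$-null walls and shrink its cells slightly. This gives disjoint closed cubes $Q_i$ in the interior of $\mathcal Z$ with

$$0<\nu(Q_i)\le tN^{-d},\qquad \operatorname{diam}g(Q_i)\le t,\qquad \sum_i\nu(Q_i)\ge1-t.$$

Divide $\mathcal Z$ into $N^d$ equal cells. Assign the $Q_i$ greedily to these cells, keeping the mass assigned to each below $N^{-d}$. The assigned cubes have total mass at least $1-t$. Discard the others. In the interiors of the assigned cells, choose disjoint closed boxes $Q_i'$ of volumes $\nu(Q_i)$.

Since $d\ge2$, we can shrink the cubes, move them without collisions and expand them again. This gives a diffeomorphism $T$ of $\mathcal Z$, equal to the identity near the boundary, with $T(Q_i)=Q_i'$. The pair $(T\circ e,\ g\circ T^{-1})$ is lossless and lies in the same regularity classes.

Couple the events $e(x)\in Q_i$ and $z\in Q_i'$, which have equal probabilities. On these events, $|T(e(x))-z|\le\sqrt d/N$ and $|x-g(T^{-1}z)|\le t$. The total transport cost is at most $C(t+1/N)$. □

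### C.6. Proof to Lemma 1

**Lemma 1.** *Let $(e,g)$ be $\epsilon$-accurate, with $\epsilon>0$ and $e\in W^{s,p}$. For every finite polyhedron $K$ of dimension at most $k$ in the interior of $\mathcal X$, there is a continuous $F:K\to\mathcal Z$ with $|g(F(x))-x|\le2\epsilon$ on $K$.*

*Proof.* Choose $t>0$ such that $|z-z'|\le t$ implies $|g(z)-g(z')|\le\epsilon/3$. Let $e_r(x)$ be the average of $e$ over $B(x,r)\subset\mathcal X$. It is continuous in $x$ and takes values in $\mathcal Z$.

Call $x$ *good* if the average of $|e-e_r(x)|$ over $B(x,r)$ is less than $t$. In that case some $y\in B(x,r)$ satisfies both $|e(y)-e_r(x)|<t$ and $|g(e(y))-y|\le\epsilon$. Hence

$$|g(e_r(x))-x|\le4\epsilon/3+r.\tag{19}$$

Define $u_r=|\nabla e|^k\,\mathbf 1_{\{|\nabla e|>r^{-1/2}\}}$ if $s=1$. If $s<1$, define

$$u_r(y)=\int_{\mathcal X\cap B(y,2r)}\frac{|e(y)-e(y')|^p}{|y-y'|^{n+sp}}\,dy'.$$

In both cases $\|u_r\|_{L^1}\to0$ as $r\to0$. For small $r$, every point $x$ that is not good satisfies

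$$\int_{B(x,r)}u_r\ge cr^{n-k},\tag{20}$$

with $c$ independent of $x$ and $r$. For $s<1$, this follows from Jensen's inequality and $sp\ge k$. For $s=1$, Poincaré's inequality gives the same bound for $|\nabla e|^k$, and the part removed in defining $u_r$ contributes only $O(r^{n-k/2})$.

Let $K_r$ be the $r$-neighborhood of $K$. Its volume is at most $Cr^{n-k}$. Let $a$ range over a fixed ball about the origin, of radius less than $\epsilon/3$ and less than $\operatorname{dist}(K,\partial\mathcal X)/2$. Fubini's theorem gives

$$\int\!\!\int_{K_r+a}u_r(y)\,dy\,da\le Cr^{n-k}\|u_r\|_{L^1}=o(r^{n-k}).$$

By (20), for small $r\le\epsilon/3$ there is an $a$ such that every point of $K+a$ is good. By (19), the map $F(x)=e_r(x+a)$ has the required property. □

### C.7. Proof to Lemma 2

**Lemma 2.** *Let $K$ be the $k$-skeleton of the unit grid on $[0,N]^n$, with $k<n$. For every continuous $f:K\to[0,1]^k$, some point lies in the images of at least $cN^{n-k}$ closed $k$-faces, where $c$ depends only on $n$.*

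*Proof.* The case $k=0$ is trivial. We use cochains modulo 2, with coboundary $\delta$, and write $\|z\|$ for the size of the support of $z$.

We first show that every cocycle $z$ of positive degree on the full grid equals $\delta b$ for some $b$ with

$$\|b\|\le nN\|z\|.\tag{21}$$

We use induction on $n$, the case $n=0$ being empty. Choose a slice $H=\{x_n=a\}$ of the grid with $\|z|_H\|\le\|z\|/(N+1)$, and let $\pi$ be the projection onto $H$.

On faces $Q\times\{t\}$, let $b_1$ be the sum of $z$ over the prism between $Q\times\{a\}$ and $Q\times\{t\}$. On the other faces, let $b_1=0$. The cocycle identity gives $z=\delta b_1+\pi^*(z|_H)$, and $\|b_1\|\le N\|z\|$. By induction, $z|_H=\delta b_2$ with $\|\pi^*b_2\|=(N+1)\|b_2\|\le(n-1)N\|z\|$. So $b=b_1+\pi^*b_2$ satisfies (21).

Now let $J$ be the largest number of $k$-faces whose images share a point. By compactness, there is $t>0$ such that no set of diameter at most $t$ meets more than $J$ of these images. Extend $f$ continuously to a map $[0,N]^n\to[0,1]^k$. Give $[0,1]^k$ a standard triangulation of mesh at most $t/3$, in which each simplex is a face of boundedly many others.

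A simplicial approximation of $f$, on a fine subdivision of the grid, induces a cochain map $\phi$ from this triangulation to the grid, with $\phi(1)=1$. Identify each simplex $\Delta$ with its indicator cochain. If $\phi(\Delta)$ is nonzero on a face $Q$, then $f(Q)$ meets the $t/3$-neighborhood of $\Delta$. Such a $Q$ lies in a $k$-face, and a $k$-face has $3^k$ faces. Hence $\|\phi(\Delta)\|\le3^kJ$.

For simplices $\Delta$ of dimension $j=k,k-1,\dots,0$ in turn, set

$$z_\Delta=\phi(\Delta)+b(\delta\Delta).$$

When $j\ge1$, use (21) to choose $b(\Delta)$ with $\delta b(\Delta)=z_\Delta$, and extend $b$ linearly. This is possible because each $z_\Delta$ is a cocycle. For $j=k$ we have $\delta\Delta=0$, and for $j<k$,

$$\delta z_\Delta=\phi(\delta\Delta)+\phi(\delta\Delta)+b(\delta\delta\Delta)=0.$$

Descending induction gives $\|z_\Delta\|\le CJN^{k-j}$.

For a vertex $\Delta$, the cocycle $z_\Delta$ has degree 0, so it is constant. The sum of these cocycles over all vertices is $\phi(1)+b(\delta1)=1$. One of them therefore equals 1, and $(N+1)^n\le CJN^k$. □
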